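# The Computational Price of Fairness Without Demographics

Claude

*Autonomous unpublished manuscript*

## Abstract

A model class can be rich enough to serve every group of users and still fail a minority, because training trades the minority's accuracy for a better fit to noise elsewhere. We first show that empirical risk minimization (ERM) and distributionally robust optimization (DRO) both fail in this way, even when the minority supplies a tenth of the data and needs only one parameter. We then give a remedy that weights examples according to how poorly the model fits random labels on them. For any class containing a nearly Bayes optimal predictor, every latent group of proportion $\alpha$ receives excess risk $O(\sqrt{D/n}/\alpha)$, where $D$ is the capacity of the class on *that group's inputs alone*. The method uses no information about the groups and makes polynomially many calls to a training routine. It also tolerates adversarial outliers and controls disparity over repeated retraining.

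With group labels the rate would be $D/(\alpha n)$, and we prove that efficient algorithms cannot close this gap. For squared loss, our rate is optimal up to a constant among algorithms making $e^{o(D)}$ training calls. Under the planted clique conjecture, polynomial-time algorithms need about $\alpha^{-2}$ samples even for $\ell_1$-bounded linear regression, where about $\alpha^{-1}$ suffice given either group labels or quasi-polynomial time.

## 1. Introduction

Suppose that a single large model powers a keyboard used in many dialects. One dialect accounts for a small share of the traffic but is quite regular, so its speakers' data alone would suffice to train a good predictor for them. The remaining traffic has a long tail of inputs that occur once. The model is expressive enough to serve everyone, but the operator does not know who speaks which dialect. How well can the minority be served?

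Hashimoto et al. (2018) introduced this problem of fairness without demographics. They showed that ERM can neglect a latent group and that the neglect compounds as users leave, and they proposed DRO as a remedy. They also identified two difficulties. The robust risk can be a loose bound on the group risks, and its emphasis on high losses rewards noise and adversaries along with minorities.

We ask for a guarantee that depends only on a group's size and on the difficulty of its own prediction problem, however complicated the rest of the population is. We work in the regime where some model in the class is nearly optimal for everyone, and we want an algorithm built from ordinary training runs.

Neither ERM nor DRO has such a guarantee (Section 3). We obtain one by treating the ability to overfit as a shared budget and dividing it among the examples in a proportionally fair way (Section 4). We then show that the resulting rate is the best that black-box training allows (Section 5). For a group of proportion $\alpha$ and capacity $D$, under well-specified squared loss, the results are as follows.

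| Learner | Excess risk of the group |
|---|---|
| ERM on the group's own data (needs group labels) | $O(D/(\alpha n))$ |
| ERM or DRO on the pooled data | can stay constant as $n\to\infty$ |
| Our method, with $O(n^2)$ training calls | $O(\sqrt{D/n}/\alpha)$ |
| Any method without group labels, with at most $e^{cD}$ calls | $\Omega(\sqrt{D/n}/\alpha)$ in the worst case |

An efficient learner without demographics thus needs a factor $1/\alpha$ more data before the group starts to benefit. In both of our lower bounds, a learner with more time and no demographics avoids this factor, up to at most a logarithm.

### 1.1 Fairness without group labels

DRO has been analyzed in finite samples (Duchi & Namkoong, 2021) and tightened under smoothness assumptions (Duchi et al., 2023). Hu et al. (2018) show that it can coincide with ERM in classification. Zhai et al. (2021) answer the robustness question of Hashimoto et al. by approximately minimizing the robust risk under contamination. Our benchmark is instead each group's own Bayes risk.

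Multi-group learning (Rothblum & Yona, 2021; Tosh & Hsu, 2022) competes with the best hypothesis for each group in a known family. It now has sample-optimal oracle algorithms (Okoroafor, 2026) and fast rates (Sun et al., 2026). That framework allows groups to conflict, but it needs the family of groups and pays for its complexity. Our groups are arbitrary.

The closest guarantees come from covariate shift. Ma et al. (2023) show that kernel ridge regression, tuned to a bound on the likelihood ratio, is nearly optimal for regular kernels, whereas constrained ERM is not. For those classes their rates are faster than our general one. Amortila et al. (2024) treat arbitrary finite classes under misspecification. Their bound depends on the size of the whole class, and their algorithm is not known to be efficient. We know of no earlier oracle-efficient method for general classes whose guarantee for an arbitrary latent group is independent of the complexity of the class outside that group.

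Several ingredients are borrowed. We measure capacity by Rademacher complexity (Bartlett & Mendelson, 2002) and its offset version (Liang et al., 2015). Our weights maximize a smoothed Nash welfare, the objective that Fain et al. (2018) use to protect all coalitions at once. For linear models, related weightings include Lewis weights (Cohen & Peng, 2015) and radial isotropy (Hardt & Moitra, 2013). Sagawa et al. (2020) document how memorization can harm minorities. Our first lower bound hides a spike in a convex body, as in Brieden et al. (1998). The second follows the approach of Berthet & Rigollet (2013) of turning a planted clique into a sample. Zhang et al. (2014) give a different computational gap, for the average error of sparse regression.

## 2. Problem setup

**Latent groups:** We observe $n$ independent examples $(X_i,Y_i)$ from $P=\sum_k\alpha_kP_k$. The group $G_i$ of example $i$ is hidden, and $S_k=\{i:G_i=k\}$. A learner is *blind* if it sees only the examples. Let $\mathcal R_k(f)=\mathbb E_{P_k}\ell(f(X),Y)$, let $\mathcal R_k^*$ be its infimum over all predictors, and define the excess risk
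$$\mathcal E_k(f)=\mathcal R_k(f)-\mathcal R_k^*.$$
Over any collection of groups, the worst-case risk $\mathcal R_{\max}(f)=\max_k\mathcal R_k(f)$ exceeds its optimum by at most $\max_k\mathcal E_k(f)$.

**Losses:** The model class $\mathcal F$ is arbitrary. We treat two settings together.

* *General loss.* The label set $\mathcal Y$ is finite and $\ell$ is any loss with values in $[0,1]$.
* *Squared loss.* Labels lie in $[-1,1]$, models take values in $[-\frac12,\frac12]$, and $\ell(a,y)=(a-y)^2$.

In both settings, the conditional excess loss
$$e_i(f)=\mathbb E[\ell(f(X_i),Y_i)\mid X_i,G_i]-\inf_a\mathbb E[\ell(a,Y_i)\mid X_i,G_i]$$
lies in $[0,9/4]$ for each $f\in\mathcal F$.

**Approximation and outliers:** Our assumption is that, for a given $\varepsilon\in(0,\frac12]$, some $f^\circ\in\mathcal F$ satisfies
$$\sum_k\alpha_k\,\mathcal E_k(f^\circ)\le\varepsilon. \tag{1}$$
This allows some misspecification and some disagreement between groups. It also allows contamination. An adversary who supplies a fraction $\varepsilon'$ of the data from an arbitrary distribution is one more mixture component, and adds at most $9\varepsilon'/4$ to the left side.

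**Retention:** We use the dynamics of Hashimoto et al. (2018). Starting from $\lambda_k^{(0)}=b_k>0$, round $t$ supplies $\mathrm{Pois}(\sum_k\lambda_k^{(t)})$ examples with proportions $\alpha_k^{(t)}\propto\lambda_k^{(t)}$. A model $\hat f^{(t)}$ is trained on them, and
$$\lambda_k^{(t+1)}=\lambda_k^{(t)}\,\nu\big(\mathcal R_k(\hat f^{(t)})\big)+b_k \tag{2}$$
for a nonincreasing retention function $\nu$ with values in $[0,1]$.

Throughout, $c$ and $C$ denote positive universal constants. We assume that suprema are measurable and that training problems have solutions.

## 3. Disparity from overfitting

### 3.1 Motivating example

Take squared loss, inputs in $[0,1]$, and the convex class
$$\mathcal F=\Big\{f:\ |f(0)|+\sup_{x\ne0}|f(x)|\le\tfrac13\Big\}.$$
The minority has proportion $1/10$, input $X=0$, and label $\pm\frac23$ with mean $\frac13$. A majority example equals $(1,0)$ with probability $7/9$. Otherwise it is a *tail* example, with $X$ uniform on $(0,1)$ and $Y$ a fair sign.

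The function equal to $\frac13$ at zero and to $0$ elsewhere belongs to $\mathcal F$ and is Bayes optimal for both groups. Its risks are $\frac13$ for the minority and $\frac29$ for the majority. A model can fit the tail labels, however, by moving $f(0)$ toward zero.

**Proposition 1.** *Let $\mathcal Q$ be any nonempty, compact, convex, permutation-invariant set of probability vectors on $[n]$. With probability at least $1-e^{-n/200}$, every minimizer over $\mathcal F$ of $\max_{q\in\mathcal Q}\sum_iq_i(f(X_i)-Y_i)^2$ has $f(0)=0$, and hence $\mathcal R_{\max}\ge\frac49$.*

This covers ERM, conditional value at risk, and $\chi^2$-DRO with any radius. The proof is in Section A.1.

### 3.2 The capacity of a group

To describe the failure in general, we measure how well the class fits random labels on a weighted sample.

**Definition 1 (Capacity).** Define a class $\mathcal H$, a score $\varphi$, and a bound $\kappa\ge|\varphi|$ as follows.

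* For general loss, $\mathcal H=\mathcal F$, $\sigma$ is uniform on $\{\pm1\}^{\mathcal Y}$, $\varphi(h;x,\sigma)=\sum_y\sigma_y\ell(h(x),y)$, and $\kappa=|\mathcal Y|$.
* For squared loss, $\mathcal H=\mathcal F-\mathcal F$, $\sigma$ is a fair sign, $\varphi(h;x,\sigma)=\sigma h(x)-h(x)^2/8$, and $\kappa=2$.

For $w\in\mathbb R_+^n$ and $S\subseteq[n]$, with independent $\sigma_i$, let
$$\Phi(w)=\mathbb E_\sigma\sup_{h\in\mathcal H}\sum_iw_i\,\varphi(h;X_i,\sigma_i),\qquad D(S)=\max_{B\subseteq S}\Phi(\mathbf 1_B).$$
The capacity of group $k$ is $D_k=\mathbb E D(S_k)$. The pooled capacity is $D_0=\mathbb E\Phi(\mathbf 1)$.

The function $\Phi$ depends only on the inputs. It is nonnegative, convex and positively homogeneous, and therefore subadditive.

The number $D_k$ depends only on the restriction of $\mathcal F$ to the inputs of group $k$. For squared loss, $D_k\le2d$ if that restriction lies in a $d$-dimensional linear space, as one sees by projecting $\sigma$ onto the space. For binary classification, standard bounds give $D_k\le C\sqrt{d\alpha_kn}$ if the restriction has VC dimension $d$.

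We need weighted forms of two standard estimates, proved in Section A.2.

**Proposition 2.** *Fix $f^\circ\in\mathcal F$.*

*(i) Let $w\in\mathbb R^n_+$ be independent of the labels given $(X_i,G_i)_{i\le n}$. If $\hat f\in\mathcal F$ minimizes $\sum_iw_i\ell(f(X_i),Y_i)$ up to an additive constant $\Delta$, then*
$$\mathbb E\Big[\sum_iw_ie_i(\hat f)\,\Big|\,(X_i,G_i)_{i\le n},w\Big]\le32\Phi(w)+34\sum_iw_ie_i(f^\circ)+8\Delta.$$

*(ii) For any set $J$ of groups, with $S=\bigcup_{k\in J}S_k$, and any random $\hat f\in\mathcal F$,*
$$n\sum_{k\in J}\alpha_k\,\mathbb E\mathcal E_k(\hat f)\le8\,\mathbb E\sum_{i\in S}e_i(\hat f)+12\,\mathbb E\Phi(\mathbf 1_S)+10n\sum_{k\in J}\alpha_k\mathcal E_k(f^\circ).$$

A learner with group labels can take $w=\mathbf 1_{S_k}$, which gives
$$\mathbb E\mathcal E_k(\hat f)\le C\Big(\frac{D_k}{\alpha_kn}+\mathcal E_k(f^\circ)\Big). \tag{3}$$
Pooled ERM takes $w=\mathbf 1$ and pays for $D_0$ instead. In the example, the minority has capacity at most $2$, while $D_0$ grows linearly in $n$.

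## 4. Capacity-weighted risk minimization

We want one weight vector that has small capacity and is large on most of every low-capacity subset. There are exponentially many subsets, but a single concave program handles all of them.

### 4.1 Bounding the risk of every latent group

Give example $i$ the weight $w_i=v_0+v_i$, the sum of a common part and an individual part. Choose $v$ by solving
$$\max_{v\in[0,1/\varepsilon]^{n+1}}\ \Psi(v):=n\log(1+v_0)+\sum_{i=1}^n\log(1+v_i)-\Phi(w), \tag{4}$$
and then train once on the real labels:
$$\hat f\in\arg\min_{f\in\mathcal F}\sum_iw_i\,\ell(f(X_i),Y_i). \tag{5}$$
An approximate solution of (4) is enough. Writing $\Gamma=\max\Psi-\Psi(v)$, we require that $v$ be computed without the labels and satisfy
$$\mathbb E[\Gamma\mid X_1,\dots,X_n]\le2\varepsilon n. \tag{6}$$
Section 4.3 achieves this with $O(\kappa^2\varepsilon^{-4})$ training calls.

**Theorem 1.** *Under (1) and (6), the model (5) satisfies, for every group $k$,*
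$$\mathbb E\,\mathcal E_k(\hat f)\le\frac C{\alpha_k}\left(\sqrt{\frac{D_k}n}+\varepsilon\right). \tag{7}$$
*It also retains the average-case guarantee of ERM:*
$$\sum_k\alpha_k\,\mathbb E\,\mathcal E_k(\hat f)\le C\left(\frac{D_0+\kappa}n+\varepsilon\right). \tag{8}$$
*Both bounds remain true if an adversary inspects the sample and the weights and then rewrites up to $\varepsilon n$ labels.*

The proof is in Section A.4. The algorithm does not use the number of groups, their capacities, or a lower bound on their proportions. When the class contains a common Bayes predictor, the choice $\varepsilon=n^{-1/2}$ costs nothing in (7) for groups with $D_k\ge1$.

In the example of Section 3.1, the constraint defining $\mathcal F$ makes the majority's excess risk at most the minority's. Hence $\mathbb E\mathcal R_{\max}(\hat f)\le\frac13+O(n^{-1/2})$.

The term $\varepsilon/\alpha_k$ is necessary for every blind learner under squared loss. Let a group of proportion $\alpha\in[\varepsilon,\frac12]$ place population mass $\varepsilon$ on one input, with label $\xi/2$ for a sign $\xi$. Let an adversary place the same mass there with label $-\xi/2$. The data distribution does not depend on $\xi$, so for one value of $\xi$ the group's expected excess risk is at least $\varepsilon/(4\alpha)$.

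### 4.2 Interpreting the weights

The derivative $\partial\Phi/\partial w_i$ is the expected score of example $i$ when the model is fitted to random labels. Call it $m_i$. At an interior optimum of (4), $v_i=1/m_i-1$. An example thus receives a large weight when the model cannot cheaply memorize its label. Unlike the weights of DRO, these weights do not respond to high losses, so an outlier gains nothing from having a surprising label.

The following proposition is the core of Theorem 1. It is proved in Section A.3.

**Proposition 3.** *Let $v$ be feasible for (4) with gap $\Gamma$, and let $1\le\tau\le1/(2\varepsilon)$. Then:*

1. *$\Phi(w)\le3n+2\Gamma$.*
2. *For every $S\subseteq[n]$, $\ \#\{i\in S:v_i\le\tau\}\le\frac52\big(\tau D(S)+\Gamma\big)$.*
3. *If $v_0\le\tau$, then $n\le\frac52\big(\tau\Phi(\mathbf 1)+\Gamma\big)$.*

The second statement holds for all subsets at once. If many members of a simple group had small weights, raising their weights together would gain more welfare than it costs in capacity. The optimizer therefore serves the group without having to find it.

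### 4.3 Optimization

One fit to random labels gives an unbiased subgradient of $\Phi$. Set $T=\lceil(1+\kappa)^2\varepsilon^{-4}\rceil$ and $\eta=1/(\varepsilon(1+\kappa)\sqrt T)$. Starting at $v=0$, repeat the following $T$ times.

1. Draw fresh $\sigma_1,\dots,\sigma_n$ and find $h\in\mathcal H$ maximizing $\sum_iw_i\varphi(h;X_i,\sigma_i)$.
2. Put $s_i=\varphi(h;X_i,\sigma_i)$ for $i\ge1$, and $s_0=\frac1n\sum_{i\ge1}s_i$.
3. For $i=0,\dots,n$, add $\eta\big(\frac1{1+v_i}-s_i\big)$ to $v_i$ and clip the result to $[0,1/\varepsilon]$.

Return the average of the $T$ vectors used in step 1.

This is projected stochastic supergradient ascent for the norm $\|v\|^2=nv_0^2+\sum_{i\ge1}v_i^2$. The feasible set has diameter $\sqrt{2n}/\varepsilon$, and the supergradients have norm at most $\sqrt{2n}(1+\kappa)$. By the standard analysis (Nemirovski et al., 2009), the expected gap is at most the product of these two numbers divided by $\sqrt T$. This proves (6).

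For binary classification, step 1 is weighted ERM on random labels. For other general losses, it minimizes a sum of losses with signed weights. For squared loss, it is weighted least squares over $\mathcal F-\mathcal F$ with labels $4\sigma_i$. If $\mathcal F$ is convex and symmetric, this is least squares over $\mathcal F$ itself with labels $2\sigma_i$.

### 4.4 Stability under repeated training

Suppose that $\nu$ is $L_\nu$-Lipschitz and that $\nu_k:=\nu(\mathcal R_k^*)<1$ for all $k$. Let $\bar\lambda_k^{(t)}$ be the trajectory of (2) when each group is always served by its own Bayes predictor. It increases to $\lambda_k^*=b_k/(1-\nu_k)$. Put $\lambda^*=\sum_k\lambda_k^*$ and $\alpha_k^*=\lambda_k^*/\lambda^*$.

**Proposition 4.** *Train with (4)–(5) in every round, and suppose that (1) holds in every round. Suppose that every list of $m\ge1$ inputs from group $k$ has $\Phi(\mathbf 1)\le d_km^\beta$, where $d_k\ge1$ and $0\le\beta<1$. Let*
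$$\delta_k=\frac C{\alpha_k^*}\left(\sqrt{d_k/(\lambda^*)^{1-\beta}}+\varepsilon\right).$$
*Then for all $t$,*
$$\mathbb E\,\mathcal E_k(\hat f^{(t)})\le\frac{\delta_k}{1-\nu_k},\qquad 0\le\frac{\mathbb E[\bar\lambda_k^{(t)}-\lambda_k^{(t)}]}{\lambda_k^*}\le\frac{L_\nu\delta_k}{1-\nu_k}.$$

See Section A.5 for the proof. Neither bound grows with time, and neither involves the capacity of any other group.

## 5. Computational limits

The bounds (3) and (7) become nontrivial at $n\approx D_k/\alpha_k$ and $n\approx D_k/\alpha_k^2$, respectively. We now show that efficient blind learners cannot remove this gap. Both results concern squared loss with a common regression function in the class and no outliers.

### 5.1 Black-box training

On a finite input space $\mathcal X$, a *training oracle* for $\mathcal F$ receives any convex function $\mathbb R^{\mathcal X}\to\mathbb R$ and returns a minimizer over $\mathcal F$. This includes weighted ERM and DRO on real or synthetic data. An *oracle learner* accesses $\mathcal F$ only through such an oracle. It may use unlimited other computation, return a predictor outside $\mathcal F$, and make some of its calls after seeing the test input.

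**Theorem 2.** *Let $\alpha\le\frac13$, and let $d$ be an integer with $1\le d\le\alpha^2n$. There is a family of instances, each consisting of a convex symmetric class, a training oracle, and a two-group population with common regression function in the class, such that $\alpha_1=\alpha$, $D_1\le7d$, and the following hold.*

1. *Every blind oracle learner making at most $e^d/8$ calls has, on some instance,*
$$\mathbb E\,\mathcal E_1\ge\frac1{200\,\alpha}\sqrt{\frac dn}.$$
2. *With no limit on calls, a blind oracle learner achieves $\mathbb E\,\mathcal E_1\le C/(\alpha n)$ on every instance.*

Theorem 1 matches the first bound up to a constant using $O(n^2)$ calls. Its dependence on capacity, group size and sample size is therefore optimal among learners with polynomially many calls whenever $d/\log n\to\infty$. The proof is in Section A.6.

### 5.2 Sparse linear regression

The threshold $\alpha^{-2}$ also appears for an explicit class, with no restriction on how the learner uses it. Let
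$$\mathcal F_p=\{x\mapsto\langle\theta,x\rangle:\|\theta\|_1\le\tfrac12\},\qquad x\in\{\pm1\}^p,\quad p\ge2.$$
Say that a learner, which may be told $\alpha$, *succeeds from $n_0$ samples* if the following holds for all $n\ge n_0$. Whenever the groups share a regression function in $\mathcal F_p$, each group of proportion at least $\alpha$ has expected excess risk at most $1/100$.

We use the planted clique conjecture in the form below; see Barak et al. (2019) for supporting evidence.

**Conjecture (Planted clique).** Fix $\gamma\in(0,\frac12)$. Plant a clique in $G(N,\frac12)$ by including each vertex independently with probability $N^{-1/2-\gamma}$. No randomized polynomial-time test, for all large $N$, accepts this graph with probability at least $\frac23$ and accepts $G(N,\frac12)$ with probability at most $\frac13$.

**Theorem 3.** *For the classes $\mathcal F_p$:*

1. *With group labels, a polynomial-time learner succeeds from $C\alpha^{-1}\log p$ samples.*
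2. *A blind learner running in time $np^{O(\log(2/\alpha))}$ succeeds from $C\alpha^{-1}\log(2/\alpha)\log p$ samples.*
3. *A blind polynomial-time learner succeeds from $C\alpha^{-2}\log p$ samples.*
4. *Under the conjecture, there are no constants $a,A>0$ for which a blind learner running in time $\mathrm{poly}(n,p)$ succeeds from $A\alpha^{-2+a}(\log p)^A$ samples.*

Part 4 is the new statement, and the first three parts locate it. The proof is in Section A.7.

## 6. Discussion

When a class can serve everyone, a latent group can be protected efficiently from overfitting elsewhere in the population and from outliers. The protection depends only on the group's size and its own capacity. Demographic labels nevertheless have a precise value for efficient learners: in the worst case they save a factor $1/\alpha$ in the data needed to reach a fixed accuracy.

Our guarantee has limits. Condition (1) excludes substantial conflicts between groups, where some tradeoff must be chosen. A group whose own problem is complex may receive only the ERM-level guarantee (8). Efficiency is relative to the training routine, and we have not tested the method empirically.

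Two questions remain. Our matching lower bound is for squared loss, and the best efficient rate for classification in terms of a group's VC dimension is not settled here. Also, our adversary may rewrite labels adaptively but must draw its inputs from a fixed distribution. Inputs chosen after seeing the labels could correlate the weights with the noise, and we do not know whether (7) can be preserved in that case.

## A. Appendix

### A.1 Proof of Proposition 1

Tail examples have probability $\frac15$ and minority examples have probability $\frac1{10}$. By Hoeffding's inequality, the former outnumber the latter with probability at least $1-e^{-n/200}$. The tail inputs are almost surely distinct. Work on these events, and let $A$ index the tail and minority examples together.

Let $g$ equal $Y_i/3$ at each tail input and $0$ elsewhere. Then $g\in\mathcal F$, and its loss is $\frac49$ on $A$ and $0$ outside $A$. Its objective value is $\frac49\pi$, where $\pi=\max_{q\in\mathcal Q}q(A)>0$. Averaging a maximizer over the permutations of $A$ gives $q^*\in\mathcal Q$ that is constant on $A$ and has $q^*(A)=\pi$.

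Suppose that $f\in\mathcal F$ has $|f(0)|=u>0$. Its tail losses are at least $(\frac23+u)^2$ and its minority losses are at least $(\frac23-u)^2$. Its average loss on $A$ is therefore at least $\frac49+u^2$. Evaluating at $q^*$ shows that its objective exceeds that of $g$. ∎

### A.2 Proof of Proposition 2

**General loss.** Write $\ell_i(f)=\ell(f(X_i),Y_i)$ and $\bar\ell_i(f)=\mathbb E[\ell_i(f)\mid X_i,G_i]$. For fixed labels, averaging out the signs $\sigma_{i,y}$ with $y\ne Y_i$ and applying Jensen's inequality gives
$$\mathbb E_\sigma\sup_f\sum_iw_i\sigma_{i,Y_i}\ell_i(f)\le\Phi(w). \tag{9}$$
For (i), approximate optimality implies
$$\sum_iw_i\big(e_i(\hat f)-e_i(f^\circ)\big)\le\sup_f\sum_iw_i(\bar\ell_i-\ell_i)(f)+\sum_iw_i(\ell_i-\bar\ell_i)(f^\circ)+\Delta.$$
The second sum has conditional mean zero. By symmetrization and (9), the supremum has conditional mean at most $2\Phi(w)$.

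For (ii), the Bayes terms cancel in expectation, so
$$\mathbb E\sup_f\Big[n\sum_{k\in J}\alpha_k\mathcal E_k(f)-\sum_{i\in S}e_i(f)\Big]=\mathbb E\sup_f\Big[n\sum_{k\in J}\alpha_k\mathcal R_k(f)-\sum_{i\in S}\bar\ell_i(f)\Big].$$
By Jensen's inequality, replacing $\bar\ell_i$ with $\ell_i$ can only increase this. Symmetrization and (9) then bound it by $2\mathbb E\Phi(\mathbf 1_S)$.

**Squared loss.** Let $\mu_i=\mathbb E[Y_i\mid X_i,G_i]$ and $\xi_i=Y_i-\mu_i$, so that $e_i(f)=(f(X_i)-\mu_i)^2$. Put $\hat h=\hat f-f^\circ\in\mathcal H$, and write $h_i=h(X_i)$. Approximate optimality gives
$$\sum_iw_i\hat h_i^2\le2\sum_iw_i\hat h_i\xi_i+2\sum_iw_i\hat h_i\big(\mu_i-f^\circ(X_i)\big)+\Delta.$$
Using $2ab\le a^2/4+4b^2$, we obtain
$$\tfrac14\sum_iw_i\hat h_i^2\le\sup_{h\in\mathcal H}\sum_iw_i\big(2\xi_ih_i-\tfrac12h_i^2\big)+4\sum_iw_ie_i(f^\circ)+\Delta.$$
Conditionally, the $\xi_i$ are independent, centered, and lie in $[-2,2]$. They can therefore be coupled with independent fair signs so that $\xi_i=\mathbb E[2\sigma_i\mid\xi]$. By Jensen's inequality, the supremum has conditional mean at most $4\Phi(w)$. Part (i) follows from $e_i(\hat f)\le2\hat h_i^2+2e_i(f^\circ)$.

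For (ii), we use the contraction inequality with an offset (Meir & Zhang, 2003). If each $\psi_i$ is $L$-Lipschitz and $b$ is any function of $h$, then
$$\mathbb E\sup_h\Big[b(h)+\sum_i\sigma_i\psi_i(h_i)\Big]\le\mathbb E\sup_h\Big[b(h)+L\sum_i\sigma_ih_i\Big].$$
Let $q_i(h)=\mathbf 1\{G_i\in J\}h_i^2$, and let $q_i'$ be its value on an independent sample. Since $q'-2q=\frac32(q'-q)-\frac12(q'+q)$, symmetrization gives
$$\mathbb E\sup_h\sum_i\big(\mathbb Eq_i-2q_i\big)\le\mathbb E\sup_h\sum_{i\in S}(3\sigma_ih_i^2-h_i^2)\le\mathbb E\sup_h\sum_{i\in S}(6\sigma_ih_i-h_i^2)\le6\,\mathbb E\Phi(\mathbf 1_S).$$
The middle step uses contraction and $|h|\le1$. Combining this with $\mathcal E_k(\hat f)\le2\mathbb E_{P_k}\hat h^2+2\mathcal E_k(f^\circ)$ and $\hat h_i^2\le2e_i(\hat f)+2e_i(f^\circ)$ proves (ii). ∎

### A.3 Proof of Proposition 3

No feasible change to $v$ increases $\Psi$ by more than $\Gamma$.

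Halving $v$ lowers the logarithmic terms by at most $2n\log2$ and lowers $\Phi$ by $\Phi(w)/2$. Hence $\Phi(w)\le4n\log2+2\Gamma$, which gives part 1.

For part 2, let $B=\{i\in S:v_i\le\tau\}$, and add $\tau$ to $v_i$ for each $i\in B$. This is feasible because $2\tau\le1/\varepsilon$. Each affected logarithm increases by at least
$$\log\frac{1+2\tau}{1+\tau}\ge\log\frac32>\frac25.$$
By subadditivity, $\Phi$ increases by at most $\tau\Phi(\mathbf 1_B)\le\tau D(S)$. Thus $\frac25|B|\le\tau D(S)+\Gamma$.

Adding $\tau$ to $v_0$ instead proves part 3. ∎

### A.4 Proof of Theorem 1

Weights are at most $2/\varepsilon$ and losses lie in $[0,9/4]$. Rewriting $\varepsilon n$ labels therefore changes the objective (5) by at most $9n/2$ for every $f$. So in all cases $\hat f$ minimizes the objective with the original labels up to $\Delta=9n$.

Let $W=\sum_iw_ie_i(\hat f)$ and $E^\circ=\sum_ie_i(f^\circ)$. By (1), $\mathbb EE^\circ\le\varepsilon n$. By (6) and Proposition 3, $\Phi(w)$ has mean at most $5n$ given the inputs. Proposition 2(i) now gives
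$$\mathbb E[W\mid(X_i,G_i)_{i\le n}]\le C(n+E^\circ/\varepsilon),\qquad\mathbb EW\le Cn. \tag{10}$$

**The group bound.** We may assume $D_k\le n$, since otherwise (7) is trivial. Let $\tau=\min\{\sqrt{n/D_k},\,1/(2\varepsilon)\}\ge1$. Split $S_k$ according to whether $v_i\le\tau$. Proposition 3 gives
$$\sum_{i\in S_k}e_i(\hat f)\le\frac94\cdot\frac52\big(\tau D(S_k)+\Gamma\big)+\frac W\tau.$$
We have $\tau D_k\le\sqrt{nD_k}$ and $1/\tau\le\sqrt{D_k/n}+2\varepsilon$. The right side therefore has mean at most $C(\sqrt{nD_k}+\varepsilon n)$. Proposition 2(ii) with $J=\{k\}$, together with $D_k\le\sqrt{nD_k}$, proves (7).

**The average bound.** Write $\Phi_0=\Phi(\mathbf 1)$. We claim that
$$\sum_ie_i(\hat f)\le12\Phi_0+12\Gamma+\Big(2\varepsilon+\frac{5\Phi_0}n\Big)W. \tag{11}$$
The left side is at most $9n/4$, so the claim holds if $\Phi_0\ge n/5$ or $\Gamma\ge n/5$. Otherwise take $\tau=\min\{n/(5\Phi_0),\,1/(2\varepsilon)\}\ge1$. Part 3 of Proposition 3 forces $v_0>\tau$. The left side is then at most $W/\tau$, which proves (11).

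Replacing one input by an independent copy changes $\Phi_0$ by at most $2\kappa$. Hence $\mathbb E[\Phi_0\,e_i(f^\circ)]\le(D_0+2\kappa)\,\mathbb Ee_i(f^\circ)$, and so $\mathbb E[\Phi_0E^\circ]\le(D_0+2\kappa)\varepsilon n$. By (6) and (10), the right side of (11) has mean at most $C(D_0+\kappa+\varepsilon n)$. Proposition 2(ii), applied to the set of all groups, proves (8). ∎

### A.5 Proof of Proposition 4

Since $\nu(\mathcal R_j(f))\le\nu_j$, induction gives $b_j\le\lambda_j^{(t)}\le\bar\lambda_j^{(t)}\le\lambda_j^*$ for all $j$ and $t$.

Condition on the past, and let $\lambda=\sum_j\lambda_j^{(t)}\le\lambda^*$. Given also the sample size $n$, Theorem 1 with $D_k\le d_kn^\beta$ gives
$$\alpha_k^{(t)}\,\mathbb E\mathcal E_k(\hat f^{(t)})\le C\big(\sqrt{d_k}\,(n+1)^{-(1-\beta)/2}+\varepsilon\big).$$
For $n=0$ this holds for any model in $\mathcal F$. A Poisson variable of mean $\lambda$ satisfies $\mathbb E(n+1)^{-1}\le1/\lambda$. Apply Jensen's inequality, multiply by $\lambda$, and use $\lambda\le\lambda^*$ to obtain
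$$\mathbb E\big[\lambda_k^{(t)}\mathcal E_k(\hat f^{(t)})\big]\le\lambda_k^*\delta_k.$$
Since $\lambda_k^{(t)}\ge b_k=(1-\nu_k)\lambda_k^*$, the first claim follows.

The shortfall $u_t=\bar\lambda_k^{(t)}-\lambda_k^{(t)}$ satisfies $u_0=0$ and
$$u_{t+1}\le\nu_ku_t+L_\nu\lambda_k^{(t)}\mathcal E_k(\hat f^{(t)}).$$
Taking expectations and summing the geometric series gives the second claim. ∎

### A.6 Proof of Theorem 2

**Instances.** Let $L=\lceil\sqrt{n/d}\rceil\ge1/\alpha\ge3$ and $M=8(n+1)^2$. The input space consists of a point $0$ and a grid $[M]\times[L]$. An input equals $0$ with probability $\frac12$ and is otherwise uniform on the grid. All functions below vanish at $0$.

In each row $a$, independently choose a uniform *marked* cell $(a,j_a)$ and a fair sign $\xi_a$. Let $f^*(a,j_a)=\xi_a/4$, and let $f^*=0$ elsewhere. Labels are signs with mean $f^*(X)$. Group 1 consists of the marked cells, which have mass $1/(2L)$, together with mass $\alpha-1/(2L)$ from the point $0$. Group 2 is the remainder. Define
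$$\mathcal F_0=\Big\{\tfrac14(g+g'):\ \|g\|_\infty\le\tfrac2L,\ \|g'\|_\infty\le1,\ \|g'\|_1\le d+1\Big\},\qquad\mathcal F=\mathrm{conv}\big(\mathcal F_0\cup\{\pm f^*\}\big).$$
The set $\mathcal F_0$ does not depend on the random choices. For a vector $u$ on the grid, its support function is
$$H(u)=\max_{g\in\mathcal F_0}\langle u,g\rangle=\tfrac14\Big(\tfrac2L\|u\|_1+\mathrm{top}_{d+1}(u)\Big),$$
where $\mathrm{top}_{d+1}$ is the sum of the $d+1$ largest absolute entries.

**Capacity.** Every $h\in\mathcal F-\mathcal F$ has the form $sf^*+h'$ with $|s|\le2$ and $h'\in2\mathcal F_0$. The score is $2$-Lipschitz in $h(x)$ on $[-1,1]$, and a one-dimensional space has capacity at most $2$. Hence
$$D(S_1)\le2+2\sup_{h'\in2\mathcal F_0}\sum_{i\in S_1}|h'(X_i)|\le2+\tfrac2Lm+(d+1)m',$$
where $m$ counts the examples on marked cells and $m'$ is the largest multiplicity of a grid cell in the sample. We have $\mathbb Em=n/(2L)$. Also $\mathbb Em'\le2$, because $m'$ is at most one plus the number of colliding pairs. Thus $D_1\le2+d+2(d+1)\le7d$.

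**The oracle.** For each convex query $Q$, fix a minimizer $g_Q$ over $\mathcal F_0$, independently of $f^*$. By the optimality condition, we can also fix $u_Q$ with $-u_Q\in\partial Q(g_Q)$ and $\langle u_Q,g_Q\rangle=H(u_Q)$. If
$$|\langle u_Q,f^*\rangle|\le H(u_Q), \tag{12}$$
then $g_Q$ maximizes $\langle u_Q,\cdot\rangle$ over $\mathcal F$, and so it minimizes $Q$ over $\mathcal F$. Our oracle returns $g_Q$ whenever (12) holds, and any minimizer otherwise.

**The lower bound.** Let the test input be the marked cell of a uniform row $a_0$. With probability at least $\frac{15}{16}$, this input and the training inputs on the grid all lie in different rows. On that event, the training labels are independent fair signs given the inputs, the marks and $\xi_{a_0}$, because each marked example involves its own sign $\xi_a$. The training inputs are independent of the marks and signs.

Condition on this event, the sample, the test input and the learner's randomness. By the preceding paragraph, the variables $(j_a)_{a\ne a_0}$ and $\xi_{a_0}$ remain independent and uniform.

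Consider the run in which each query $Q$ is answered by $g_Q$. Its queries and its prediction are now fixed. Take one query, write $u=u_Q$, and let $z$ be the $(d+1)$-st largest absolute entry of $u$ on the grid. Then
$$4|\langle u,f^*\rangle|\le\sum_x(|u_x|-z)_++z+V,\qquad V=\sum_{a\ne a_0}\min\{|u_{a,j_a}|,z\}.$$
If $z>0$, then $V/z$ is a sum of independent $[0,1]$-valued variables with total mean at most $\|u\|_1/(Lz)$. Therefore $\mathbb Ee^{V/z}\le\exp(2\|u\|_1/(Lz))$, and
$$V\le\tfrac2L\|u\|_1+dz$$
except with probability $e^{-d}$. If $z=0$, this inequality holds surely. Since $\mathrm{top}_{d+1}(u)=\sum_x(|u_x|-z)_++(d+1)z$, it implies (12).

By a union bound, the true run agrees with the fixed run except with probability $\frac18$. The fixed prediction differs from $\xi_{a_0}/4$ by at least $\frac14$ with probability at least $\frac12$. So the true prediction has squared error at least $\frac1{16}$ with overall probability at least $\frac{15}{16}\cdot\frac38>\frac13$.

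Marked cells form a fraction $1/(2L\alpha)$ of group 1, and $L\le2\sqrt{n/d}$. The expected excess risk, averaged over instances, is therefore at least $\sqrt{d/n}/(192\alpha)$. Some instance attains this average, which proves part 1.

**Unlimited calls.** Call a function a *candidate* if it equals $\pm\frac14$ at one cell of each row and vanishes elsewhere. A candidate $f\ne\pm f^*$ has $\|f\|_2^2=M/16$ and $|\langle f,f^*\rangle|<M/16$. It also has $H(f)=(2M/L+d+1)/16<M/16$. Hence it lies outside $\mathcal F$.

One projection query per candidate therefore identifies the pair $\pm f^*$. The learner returns the member with the larger value of $\sum_if(X_i)Y_i$. By a Chernoff bound, it errs with probability at most $e^{-cn/L}$. Its expected excess risk on group 1 is at most $e^{-cn/L}/(8L\alpha)\le C/(\alpha n)$. ∎

### A.7 Proof of Theorem 3

**Parts 1 and 3.** For any set $B$ of examples,
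$$\Phi(\mathbf 1_B)\le\mathbb E_\sigma\Big\|\sum_{i\in B}\sigma_iX_i\Big\|_\infty\le\sqrt{2|B|\log(2p)}.$$
By (3), ERM on a group's own data has excess risk at most $C\sqrt{\log p/(\alpha n)}$. By Proposition 2 with $w=\mathbf 1$, or by (8), pooled training gives at most $C\sqrt{\log p/n}/\alpha$. ERM over $\mathcal F_p$ is a convex quadratic program.

**Part 2.** We combine Maurey's sampling argument with a variant of the disagreement tests of Amortila et al. (2024). Put $\delta=1/100$ and $\rho=10^{-6}\alpha$, and let $f^*$ be the regression function. Let $\mathcal N$ consist of all averages of $s=\lceil\delta^{-2}\log(2/\rho)\rceil$ functions from $\{0,\pm x_j/2:j\in[p]\}$. Then $|\mathcal N|\le(2p+1)^s$.

Since $f^*$ is a convex combination of these functions, Hoeffding's inequality and Fubini's theorem give $g^*\in\mathcal N$ with $P(|g^*-f^*|>\delta)\le\rho$. For $g,h\in\mathcal N$, define
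$$U_{g,h}=\mathbf 1\{|g-h|>4\delta\}\big(\mathrm{sign}(g-h)(g-Y)-2\delta\big),\qquad\pi_{g,h}=P(|g-h|>4\delta).$$
Return the $\hat g$ that minimizes $\max_hP_nU_{g,h}$, where $P_n$ denotes the sample average. Conditioning on $X$ gives
$$PU_{g^*,h}\le-\delta\pi_{g^*,h}+\rho,\qquad PU_{g,g^*}\ge\delta\pi_{g,g^*}-\rho.$$
We have $|U_{g,h}|\le2$ and $PU_{g,h}^2\le4\pi_{g,h}$. By Bernstein's inequality, with probability at least $0.999$ all pairs satisfy
$$|(P_n-P)U_{g,h}|\le\tfrac\delta2\pi_{g,h}+C\log|\mathcal N|/n.$$
Comparing $\hat g$ with $g^*$ then gives $\pi_{\hat g,g^*}\le\frac4\delta(\rho+C\log|\mathcal N|/n)$. For the stated sample size, it follows that $P(|\hat g-f^*|>5\delta)\le\alpha/1000$. Each group of proportion at least $\alpha$ thus has expected excess risk at most $25\delta^2+0.002<1/100$.

**Part 4.** Suppose that such a learner exists. We may assume $a<1$. Put $\gamma=a/8$ and $\alpha=N^{-1/2-\gamma}$.

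Given a graph on $N$ vertices, set aside $n=\lfloor N/4\rfloor$ training vertices, $n$ test vertices, and $r=\lceil16\log N\rceil$ blocks of $q=\lfloor N/(2r)\rfloor$ vertices, all disjoint. Let $p=q^3$. Since $\alpha^{-2+a}\le N^{1-a/4}$, the number $n$ exceeds the learner's sample requirement for large $N$.

For each training or test vertex $i$ and each block $b$, record the edges from $i$ to the block as a vector in $\{\pm1\}^q$, with $+1$ for an edge. Multiply this vector by an independent fair sign $\zeta_{ib}$ to obtain $z_{ib}$. Let $X_{ib}=z_{ib}^{\otimes3}\in\{\pm1\}^p$, and draw a sign $Y_{ib}$ with mean $\zeta_{ib}/2$.

For each block, run the learner on its $n$ training examples to obtain $\hat f_b$. Accept the graph if some test vertex $i$ has $\mathrm{sign}\,\hat f_b(X_{ib})=\zeta_{ib}$ for at least $3r/4$ blocks, where $\mathrm{sign}\,0=1$. This test runs in polynomial time.

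*No planted clique.* The signs $\zeta_{ib}$ of the test vertices are independent of everything given to the learner. Each test vertex therefore has $\mathrm{Bin}(r,\frac12)$ agreements. The test accepts with probability at most $Ne^{-r/8}\le1/N$.

*Planted clique.* Let $K_b$ be the part of the clique in block $b$. With probability $1-o(1)$, every $|K_b|$ is at least $\alpha q/2$ and some test vertex $i$ lies in the clique. Condition on the clique memberships of the block vertices and test vertices, on this event. Define
$$f_b^*(z^{\otimes3})=\frac12\Big(\frac1{|K_b|}\sum_{j\in K_b}z_j\Big)^3.$$
This is a linear function of $z^{\otimes3}$ whose coefficients have $\ell_1$ norm $\frac12$, so $f_b^*\in\mathcal F_p$.

Consider the following population. Group 1 has proportion $\alpha$. Its vector $z$ equals one common fair sign on $K_b$ and is uniform elsewhere. In group 2, $z$ is uniform. In both groups, the input is $z^{\otimes3}$ and the label is a sign with mean $f_b^*$. The learner's guarantee applies to this population.

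Our training examples for block $b$ are independent and identically distributed. They differ from this population only in that the labels of group 2 are fair signs. A sign with mean $\mu$ has Kullback–Leibler divergence at most $\mu^2$ from a fair sign. The sixth moment of an average of $k$ fair signs is at most $15/k^3$. The divergence between the two training samples is therefore at most
$$\frac{15n}{4|K_b|^3}=O\big(N^{-1/2+3\gamma}\log^3N\big)=o(1).$$
By Pinsker's inequality, their total variation distance is $o(1)$, uniformly in $b$.

The test input $X_{ib}$ is an independent draw from group 1, and $f_b^*(X_{ib})=\zeta_{ib}/2$. A wrong sign costs squared error at least $\frac14$, so each block errs with probability at most $0.04+o(1)$. By Markov's inequality, more than $r/4$ blocks err with probability at most $0.16+o(1)$. The test accepts with probability at least $0.84-o(1)$, contradicting the conjecture. ∎
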